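# The Gain from Ordering by Elementary Means

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-directed linear regression, a learner is given $n$ unit vectors in $\mathbb R^d$ and decides in which order to predict their labels. Kontonis, Ma and Tzamos proved that, under the Exponential Time Hypothesis, the optimal gain from ordering cannot be approximated efficiently within $d^{1/\mathrm{poly}(\log\log d)}$. Their proof is a chain of reductions resting on the hardness of Densest $k$-Subgraph, and hence on the PCP theorem.

We give a short proof whose only external hardness result is the NP-completeness of Subset Sum. It yields the factor $d^{\Omega(1/\log\log d)}$.

We also give a short proof of their companion theorem on uniformly random data. It shows that greedy ordering is optimal within a constant factor, where the earlier guarantee was $O(\log d)$.

## 1 Introduction

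An online learner predicts labels one at a time and sees each true label after committing to its prediction. Its total loss can depend heavily on the order of the examples. In the self-directed model of Goldman and Sloan [GS94], the learner chooses that order.

**Self-Directed Linear Regression** We work in the setting of Kontonis, Ma and Tzamos [KMT23].

**Definition 1.1** (Self-Directed Learner). *The learner is given a set $X$ of $n$ unit vectors in $\mathbb R^d$, with $d\ge2$. A hidden target $w^*$ is uniform on the unit sphere. In each of $n$ rounds, the learner selects an unused $x\in X$, predicts a number $\hat y$, observes $w^*\cdot x$, and loses $(\hat y-w^*\cdot x)^2$. We write $\mathcal L(\mathcal A,X)$ for the expected total loss of a learner $\mathcal A$. A random-order learner must instead take the examples in a uniformly random order.*

**Definition 1.2** (Gain from Ordering [KMT23]). *The gain of $\mathcal A$ and the optimal gain are*
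$$\mathcal G(\mathcal A,X)=\frac{\min_{\mathcal A^{\rm random}}\mathcal L(\mathcal A^{\rm random},X)}{\mathcal L(\mathcal A,X)},\qquad \mathcal G^*(X)=\max_{\mathcal A}\mathcal G(\mathcal A,X).$$

**Remark 1.3** (Conventions). Losses are expectations, as in the proofs of [KMT23, Proposition 3.4 and Appendix B.1]. The Exponential Time Hypothesis (ETH) [IP01] rules out deciding 3SAT on $\nu$ variables in time $2^{o(\nu)}$. We take it to cover bounded-error randomized algorithms. The proof in [KMT23] needs the same reading, because it too samples $w^*$ in order to run the learner. Our hard datasets have rational coordinates, and a polynomial-time learner reads polynomially many bits of each label. For random data we use exact real arithmetic.

**The Source of Hardness** The hardness proof of [KMT23] passes from learning to a spanning problem, then to a truncated spanning problem, then to edge packing, and then to Densest $k$-Subgraph. It ends by invoking Manurangsi's theorem [Man17], which uses PCPs of nearly linear size [Din07]. This raises the following question.

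*Can the hardness of ordering be derived directly from an exact NP-complete problem?*

### 1.1 Our Results and Techniques

It can, using linear algebra.

**Theorem 1.4** (Hardness of Approximating the Optimal Gain). *There is a universal constant $\gamma>0$ such that, under ETH, no polynomial-time self-directed learner $\mathcal A$ satisfies*
$$\mathcal G(\mathcal A,X)\ge d^{-\gamma/\ln\ln d}\,\mathcal G^*(X)$$
*for all sets $X$ of unit vectors in all sufficiently large dimensions $d$.*

This implies [KMT23, Theorem 1.5], whose factor is $d^{-1/(\log\log d)^c}$, with any constant $c>1$.

The proof encodes a Subset Sum instance as a family of tables tied together by linear equations. A solution needs one nonzero entry per table. If there is no solution, more than half of the tables need at least two. Tensoring enlarges this gap in sparsity. We then replace each coordinate by a tight cluster of examples. The learner pays for each cluster it enters until these clusters support a solution of the equations, after which the remaining examples are almost free.

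We also reprove and strengthen the second principal result of [KMT23].

**Theorem 1.5** (Greedy Ordering of Spherical Data). *Let $X$ consist of $n\ge1$ independent uniform unit vectors. With probability at least $99\%$, the efficient learner $\mathcal A$ of Algorithm 1 satisfies $\mathcal G(\mathcal A,X)\ge\Omega(1)\,\mathcal G^*(X)$, and both gains are*
$$\Theta\left(\min\left\{d,\ n^{2/d}\left(1+\frac{\ln n}{d}\right)\right\}\right).$$

This implies both assertions of [KMT23, Theorem 1.6] and removes its factor $\log d$.

### 1.2 Related Work

Self-directed learning was introduced in [GS94], and [DKTZ23] studies it for linear classification. The only earlier proofs we know of the two regression theorems are those of [KMT23]. From that paper we take the spanning cost and its relation to the loss, the use of slightly perturbed copies of an example, the batched greedy algorithm, and the union bound over initial segments of an order. We prove everything that we use from it.

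The hardness of finding sparse solutions of linear systems, and its amplification by products, go back to [ABSS97, AK98]. The closest predecessor of our Lemma 3.2 is the PCP-free reduction of Bhattiprolu, Guruswami, Lee and Ren [BGLR25], which builds on [AK14]. We borrow their idea of linearizing quadratic equations and using sparsity to enforce rank one. They also obtain a factor of the form $n^{\Omega(1/\log\log n)}$ by tensoring. Over the reals, their homogeneous problem needs a random gadget analyzed by Littlewood–Offord theory. For our inhomogeneous problem, a Vandermonde matrix suffices.

Indicator tables with moment constraints appear in the direct reductions to lattice problems of 2026, including OpenAI's reduction to the closest vector problem and [HS26]. The preprint [Res26] reports polynomial hardness factors for minimum distance, also in characteristic zero. Copying a gadget and feeding its outputs back to its inputs, as we do in Lemma 3.4, is familiar from target set selection [Che09]. We use none of these results.

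## 2 Notation and Preliminaries

We write $\|z\|$ for the Euclidean norm and $\|z\|_0$ for the number of nonzero entries. Rational subspaces are specified by bases. For an order $\sigma=(x^{(1)},\dots,x^{(n)})$ of $X$, put
$$L_i=\operatorname{span}(x^{(1)},\dots,x^{(i)}),\qquad D_i=\operatorname{dist}(x^{(i)},L_{i-1}),\qquad C(\sigma)=\sum_{i=1}^nD_i^2,$$
with $L_0=\{0\}$. We call $C(\sigma)$ the *spanning cost*. Its minimum over all orders is $\operatorname{opt}(X)$, and its average is $R(X)$. We have $D_1=1$ and $D_i\le1$, and every nonzero $D_i$ raises the dimension. Hence $1\le C(\sigma)\le\min\{n,d\}$.

## 3 Approximating the Optimal Gain is Hard

We state four lemmas and deduce Theorem 1.4 from them. Their proofs are in Appendix A.

**From Spanning Cost to Loss** The first lemma shows that adapting the order to the observed labels gives no advantage.

**Lemma 3.1.** *Every self-directed learner has $\mathcal L(\mathcal A,X)\ge\operatorname{opt}(X)/d$. For an order $\sigma$ fixed in advance, the least expected loss is $C(\sigma)/d$. It is attained by predicting with the minimum-norm vector consistent with the labels seen so far. Consequently,*
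$$\mathcal G(\mathcal A,X)=\frac{R(X)}{d\,\mathcal L(\mathcal A,X)},\qquad \mathcal G^*(X)=\frac{R(X)}{\operatorname{opt}(X)}.$$

**From Subset Sum to Sparsity** For a subspace $U\subseteq\mathbb R^m$, define
$$\kappa(U)=\min\Big\{\|z\|_0: z\in U,\ \sum_i z_i\ne0\Big\},$$
with $\min\emptyset=\infty$. Subset Sum asks, given $c\in\mathbb Z^N$ and $T\in\mathbb Z$, whether $c\cdot\xi=T$ for some $\xi\in\{0,1\}^N$. It is NP-complete [Kar72].

**Lemma 3.2** (A Constant Gap). *From a Subset Sum instance one can compute, in polynomial time, an integer $k\ge1$ and a rational subspace $U\subseteq\mathbb R^{m_0}$ with $m_0\ge4k$. If the instance is solvable, then $\kappa(U)\le k$. Otherwise, $\kappa(U)\ge3k/2$.*

**Lemma 3.3** (Amplification). *For all subspaces $U$ and $V$, we have $\kappa(U\otimes V)=\kappa(U)\kappa(V)$.*

**From Sparsity to Spanning Cost** The last lemma turns each coordinate into a cluster of examples and loses only a constant factor.

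**Lemma 3.4** (Clusters). *From a rational subspace $U\subseteq\mathbb R^m$ one can compute, in polynomial time, a set $X$ of $m^2$ rational unit vectors in dimension $m(m+1)$ such that*
$$\tfrac14\min\{\kappa(U),m\}\le\operatorname{opt}(X)\le2\kappa(U).$$

**Proof of Theorem 1.4** Take a 3SAT formula on $\nu$ variables, with $\nu$ large, and reduce it to a Subset Sum instance of size $\operatorname{poly}(\nu)$. Let $U,k,m_0$ be given by Lemma 3.2. Put $t=\lceil\sqrt\nu\rceil$ and $K=(3k/2)^t\le m_0^t$. Apply Lemma 3.4 to $U^{\otimes t}$ to obtain $X$. By Lemma 3.3,
$$\operatorname{opt}(X)\le2k^t\ \text{ if the formula is satisfiable},\qquad \operatorname{opt}(X)\ge K/4\ \text{ otherwise}.$$

The dimension $d=m_0^t(m_0^t+1)$ satisfies $t\le\ln d\le Bt\ln\nu$ for a universal constant $B$. In particular, $\ln\ln d\ge\frac12\ln\nu$. Choose $\gamma=1/(6B)$. Then, for large $\nu$,
$$\alpha:=d^{\gamma/\ln\ln d}\le e^{t/3}\le\tfrac1{16}(3/2)^t.$$

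Suppose that a polynomial-time learner $\mathcal A$ has the stated guarantee. Clip its predictions to $[-1,1]$, which cannot increase its loss. Lemma 3.1 gives
$$\operatorname{opt}(X)\le d\,\mathcal L(\mathcal A,X)\le\alpha\operatorname{opt}(X).$$
Thus $d\,\mathcal L(\mathcal A,X)$ is at most $K/8$ if the formula is satisfiable, and at least $K/4$ otherwise.

The loss of one run lies in $[0,4n]$. By Chebyshev's inequality, averaging $O(n^2d^2)$ runs with independent targets distinguishes the two cases with probability $0.9$. Sampling the targets to polynomially many bits changes this probability negligibly. We have decided 3SAT in time $\operatorname{poly}(d,\nu)=2^{O(\sqrt\nu\log\nu)}$, contradicting ETH. $\square$

## 4 An $O(1)$-Approximation for Spherical Data

Now let $X$ consist of $n$ independent uniform unit vectors, and put
$$q=\min\{n,d\},\qquad s=n^{2/d},\qquad \ell=1+\ln s,\qquad \Phi=1+\frac q{s\ell}.$$
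If $n<d$, then $s\le d^{2/d}<e$, so $1\le s\ell<6$. We use the greedy rule of [KMT23] with batches of equal size.

---

**Algorithm 1** GreedyOrder$(X)$

1. If $n\ge d$, form $d$ disjoint batches of $\lfloor n/d\rfloor$ examples at random. In round $i=1,\dots,d$, select the example of batch $i$ nearest to $L_{i-1}$.
2. Select all remaining examples in any order.
3. In every round, predict with the minimum-norm vector consistent with the earlier labels.

---

The next three propositions are proved in Appendix B. The improvement over [KMT23] comes from the first: the bounds on successive greedy steps decay geometrically, and summing them saves a factor $\ell$.

**Proposition 4.1** (Greedy Order). *The order $\sigma$ of Algorithm 1 has $\mathbf E\,C(\sigma)=O(\Phi)$.*

**Proposition 4.2** (Best Order). *With probability at least $0.999$, $\operatorname{opt}(X)=\Omega(\Phi)$.*

**Proposition 4.3** (Random Order). *With probability at least $0.999$, $q/2000\le R(X)\le q$.*

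**Proof of Theorem 1.5** By Proposition 4.1 and Markov's inequality, $C(\sigma)=O(\Phi)$ with probability at least $0.999$. Hence, with probability at least $0.997$, both $C(\sigma)$ and $\operatorname{opt}(X)$ are $\Theta(\Phi)$, and $R(X)=\Theta(q)$. The order $\sigma$ does not depend on the labels. By Lemma 3.1, both gains are therefore
$$\Theta(q/\Phi)=\Theta(\min\{q,s\ell\})=\Theta(\min\{d,s\ell\}).$$
The last equality uses $1\le s\ell<6$ when $q\ne d$. When the loss is also averaged over the choice of batches, apply Markov's inequality to $\mathbf E[C(\sigma)\mid X]$ in the same way. $\square$

## 5 Conclusion and Limitations

The hardness of ordering follows from Subset Sum by a rank-one test, tensoring, and one geometric construction. That construction loses only a constant factor, so any stronger hardness result for $\kappa$ would carry over. On spherical data, greedy ordering is optimal up to a constant, which we have not tried to minimize. We treat only noiseless linear labels and do not revisit the ReLU extension in [KMT23].

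## A Missing Proofs from Section 3

### A.1 Loss and Spanning Cost

*Proof of Lemma 3.1.* Condition on the learner's coins. Then $x^{(i)}$ and $D_i$ are determined by the first $i-1$ labels.

The first $i$ labels determine the projection of $w^*$ onto $L_i$, which is the minimum-norm consistent vector. Given these labels, the residual $r_i=\operatorname{proj}_{L_i^\perp}w^*$ is uniform on a centered sphere of known radius in $L_i^\perp$. This follows by induction, since fixing one linear functional of a uniform point on a sphere leaves it uniform on the slice.

Define $M_i=\|r_i\|^2/\dim L_i^\perp$ if $L_i\ne\mathbb R^d$, and $M_i=M_{i-1}$ otherwise. Given the past, the $i$-th label has mean $(\operatorname{proj}_{L_{i-1}}w^*)\cdot x^{(i)}$ and variance $M_{i-1}D_i^2$. The conditional expected loss is at least this variance, with equality when the prediction is the mean.

The sequence $M_i$ is a nonnegative martingale with $M_0=1/d$. Indeed, it changes only when $\dim L_i^\perp$ drops from some $j\ge2$ to $j-1$, and then the conditional mean of $\|r_i\|^2$ is $(1-1/j)\|r_{i-1}\|^2$. Therefore
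$$\mathcal L(\mathcal A,X)\ge\sum_i\mathbf E[M_{i-1}D_i^2]=\mathbf E[M_n\,C(\sigma)]\ge\operatorname{opt}(X)/d.$$
For a fixed order, $\mathbf E[M_nC(\sigma)]=C(\sigma)/d$. Minimizing over orders shows that the best self-directed loss is $\operatorname{opt}(X)/d$. Averaging over orders shows that the best random-order loss is $R(X)/d$. $\square$

### A.2 Creating and Amplifying the Gap

*Proof of Lemma 3.2.* Choose a prime $p\in[4N,8N]$ and put $k=p^2$. For $a\in[p]$, let $h_a\in\{0,\dots,p-1\}^N$ be $(1,a,\dots,a^{N-1})$ reduced modulo $p$. Any $N$ of these vectors have a determinant that is nonzero modulo $p$, so they are independent over $\mathbb R$. Hence
$$\text{a nonzero real vector is orthogonal to fewer than }p/4\text{ of the }h_a.\tag{1}$$

A vector $z$ consists of $p^2$ tables $z_{ab}$, one for each $(a,b)\in[p]^2$, with entries $z_{ab}(u,v)$ for $u,v\in\{0,\dots,Np\}$. Thus $m_0=p^2(Np+1)^2\ge4k$. Let $U$ be the set of $z$ for which there exist $\lambda\in\mathbb R$, $\xi\in\mathbb R^N$ and $W\in\mathbb R^{N\times N}$ with $c\cdot\xi=\lambda T$, $\operatorname{diag}W=\xi$, and
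$$\sum_{u,v}z_{ab}(u,v)\,(1,\ u,\ v,\ uv)=(\lambda,\ h_a\cdot\xi,\ h_b\cdot\xi,\ h_a^\top Wh_b)\quad\text{for all }a,b.\tag{2}$$
These equations are linear and homogeneous in $(z,\lambda,\xi,W)$, so Gaussian elimination gives a basis of $U$.

Suppose that $\xi\in\{0,1\}^N$ solves the instance. Take $\lambda=1$ and $W=\xi\xi^\top$. Let table $(a,b)$ have a $1$ at $(h_a\cdot\xi,h_b\cdot\xi)$ and zeros elsewhere. This shows that $\kappa(U)\le k$.

Suppose that there is no solution, and let $z\in U$ have nonzero sum. That sum is $p^2\lambda$, so we may scale to $\lambda=1$. Every table then has a nonzero entry. The matrix $E=W-\xi\xi^\top$ is nonzero, since otherwise $\xi_i=\xi_i^2$ for all $i$ and $\xi$ would be a solution.

If table $(a,b)$ has just one nonzero entry, that entry equals $1$, and (2) gives $h_a^\top Eh_b=0$. By (1), applied to a nonzero row of $E$, we have $Eh_b\ne0$ for more than $3p/4$ values of $b$. For each such $b$, (1) gives $h_a^\top Eh_b\ne0$ for more than $3p/4$ values of $a$. So more than $9p^2/16$ tables have at least two nonzero entries, and $\|z\|_0\ge3k/2$. $\square$

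*Proof of Lemma 3.3.* View $U\otimes V$ as the matrices with columns in $U$ and rows in $V$. The outer product of two minimizers gives the upper bound.

Conversely, let $Z\in U\otimes V$ have nonzero sum. Its vector of row sums lies in $U$ and has nonzero sum. So at least $\kappa(U)$ rows have nonzero sum, and each of these rows has at least $\kappa(V)$ nonzero entries. $\square$

### A.3 Building the Dataset

*Proof of Lemma 3.4.* Write $\kappa=\kappa(U)$. Compute an integer $m\times m$ matrix $A$ with kernel $U$, and call its columns $a_1,\dots,a_m$. After scaling $A$, we may assume that
$$\text{whenever }|S|<\kappa,\text{ some }y\text{ with }\|y\|\le1\text{ has }y\cdot a_i=1\text{ for all }i\in S.\tag{3}$$
Indeed, the system is solvable because the coefficients of every linear dependency among these $a_i$ sum to zero. If $\beta\ge1$ is an integer bound on the absolute values of the entries of $A$, Cramer's rule gives a solution of norm at most $(m\beta)^{m+1}$. We multiply $A$ by this number, which has polynomially many bits.

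*The examples.* Divide the $m(m+1)$ coordinates into $m$ blocks, each a copy of $\mathbb R\times\mathbb R^m$. Let $e_j$ be the vector equal to $(1,0)$ in block $j$ and zero elsewhere. For $i\ne j$, let $v_{ij}$ equal $\varepsilon(1,a_i)$ in block $j$ and zero elsewhere, and put $v_{ii}=0$. Take $1/\varepsilon=10m(1+\max_i\|a_i\|_1)$, so that $\|v_{ij}\|\le1/(10m)$. Cluster $i$ consists of the examples
$$x_{ij}=\frac{(1-\|v_{ij}\|^2)\,e_i+2v_{ij}}{1+\|v_{ij}\|^2},\qquad j\in[m].$$
Since $v_{ij}\perp e_i$, these are rational unit vectors. They satisfy
$$x_{ii}=e_i,\qquad \|x_{ij}-e_i\|\le2\|v_{ij}\|\le\frac1{5m},\qquad \operatorname{span}(e_i,x_{ij})=\operatorname{span}(e_i,v_{ij}).$$

*Upper bound.* Assume $\kappa<\infty$. Take $z\in U$ with sum $1$ and support $S$ of size $\kappa$. First select the $e_i$ with $i\in S$, at total cost $\kappa$, and then the rest of their clusters. For every $j\notin S$,
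$$\sum_{i\in S}z_iv_{ij}=\varepsilon e_j,$$
so the span now contains all of $e_1,\dots,e_m$. Finish in any order. Apart from the first $\kappa$ examples, each $x_{ij}$ is selected when $e_i$ is already in the span. The cost is therefore at most $\kappa+m^2/(5m)^2\le2\kappa$.

*Lower bound.* Fix any order. Suppose that it enters cluster $j$ for the first time, having previously entered a set $S$ of fewer than $\kappa$ clusters. Take $y$ from (3), and let $u$ equal $(1,-y)$ in block $j$ and zero elsewhere.

For $i\in S$, we have $u\cdot v_{ij}=\varepsilon(1-y\cdot a_i)=0$. The vectors $e_i$ and $v_{il}$ with $l\ne j$ vanish in block $j$. Thus $u$ is orthogonal to every earlier example. Since $u\cdot e_j=1$ and $\|u\|\le\sqrt2$, the distance of the new example from the current span is at least
$$\frac1{\sqrt2}-\frac1{5m}>\frac12.$$
Each of the first $\min\{\kappa,m\}$ clusters entered therefore contributes at least $1/4$ to the cost. $\square$

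## B Missing Proofs from Section 4

Almost surely, any $q$ of the examples are linearly independent. We assume this throughout.

### B.1 Distance to a Subspace

**Lemma B.1.** *Let $L$ have dimension $j$, where $1\le j<d$, and let $x$ be a uniform unit vector. For $0<r\le1$,*
$$4^{-d}r^{d-j}\le\Pr[\operatorname{dist}(x,L)\le r]\le2^dr^{d-j}.$$

*Proof.* Write points as $u+v$ with $u\in L$ and $v\perp L$. Let $B$ be the unit ball and $Z=\{\|u\|\le1,\ \|v\|\le1\}$, so that $B\subseteq Z\subseteq2B$. The probability is $\operatorname{vol}Q/\operatorname{vol}B$, where $Q=\{u+v\in B:\|v\|\le r\|u+v\|\}$. We have
$$\{\tfrac14\le\|u\|\le\tfrac12,\ \|v\|\le\tfrac r4\}\subseteq Q\subseteq\{\|u\|\le1,\ \|v\|\le r\}.$$
The left set has volume $(2^{-j}-4^{-j})(r/4)^{d-j}\operatorname{vol}Z\ge4^{-d}r^{d-j}\operatorname{vol}B$. The right set has volume $r^{d-j}\operatorname{vol}Z\le2^dr^{d-j}\operatorname{vol}B$. $\square$

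### B.2 The Cost of Algorithm 1

*Proof of Proposition 4.1.* If $n<d$, every order costs at most $q\le6\Phi$. Otherwise, each batch has at least $n/(2d)\ge n2^{-d}$ examples.

Fix $1\le j<d$ and put $k=\max\{d-j,d/2\}$. Then $k\ge1$ and $1+j/d\le d/k\le2$. Batch $j+1$ is independent of $L_j$, so Lemma B.1 gives $\Pr[D_{j+1}^2>\tau]\le\exp(-n8^{-d}\tau^{k/2})$ for all $\tau>0$. Integrating,
$$\mathbf E D_{j+1}^2\le\Gamma(1+2/k)\,(64/s)^{d/k}\le2^{13}s^{-1-j/d}.$$
Moreover,
$$\sum_{j=1}^{d-1}s^{-j/d}\le d\int_0^1s^{-u}\,du\le\frac d{\max\{1,\ln s\}}\le\frac{2d}\ell.$$
Rounds after the $d$-th cost nothing, so $\mathbf E\,C(\sigma)\le1+2^{14}d/(s\ell)$. $\square$

### B.3 The Cost of the Best Order

*Proof of Proposition 4.2.* If $q\le8s\ell$, then $\Phi\le9\le9\operatorname{opt}(X)$. Otherwise, put $m=\lfloor q/(4\ell)\rfloor$ and $\theta=d-2m$. Then $d>8$, $2\le m<q$, and
$$m\ge\frac q{8\ell}>s,\qquad \frac d\theta\le\frac1{1-1/(2\ell)}\le1+\frac1\ell\le2.$$

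Fix a sequence of $m+1$ distinct sample indices. For $2\le i\le m+1$, conditionally on the earlier examples, Lemma B.1 gives $\Pr[D_i\le r]\le2^dr^{\theta+1}$. The conditional mean of $D_i^{-\theta}$ is therefore at most
$$1+2^d\int_1^\infty u^{-1-1/\theta}\,du=1+\theta2^d\le4^d.$$
Define $\rho$ by $\rho^\theta=8^{-d}n^{-1-1/m}$. Markov's inequality gives
$$\Pr[D_2\cdots D_{m+1}\le\rho^m]\le(4^d\rho^\theta)^m=2^{-dm}n^{-m-1}.$$
There are at most $n^{m+1}$ sequences. Thus, except with probability $2^{-dm}<0.001$, every order has $D_2\cdots D_{m+1}>\rho^m$. By the AM–GM inequality, every order then costs at least $1+m\rho^2$. Finally,
$$\rho^2=64^{-d/\theta}s^{-(1+1/m)d/\theta}\ge64^{-2}s^{-1-1/\ell-2/m}\ge\frac1{(64e)^2s},$$
where we used $\ln s\le\ell$ and $2\ln s\le s<m$. Since $m\ge q/(8\ell)$, the cost is $\Omega(\Phi)$. $\square$

### B.4 The Cost of a Random Order

*Proof of Proposition 4.3.* The upper bound holds for every order. For the lower bound, put $m=\lceil q/1000\rceil$, take a uniformly random order, and let $Y=\sum_{i\le m}(1-D_i^2)\ge0$. Averaging over both the data and the order,
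$$\mathbf EY=\sum_{i=1}^m\frac{i-1}d=\frac{m(m-1)}{2d}\le\frac m{2000}.$$
By Markov's inequality, $\mathbf E[Y\mid X]\le m/2$ with probability at least $0.999$. On this event, $R(X)\ge m-\mathbf E[Y\mid X]\ge q/2000$. $\square$
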